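# A Short Proof of the Learning Rates for Coefficient Regularized Classification with Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sheng and Xiang bounded the excess misclassification error of $l_2$ coefficient regularized classification in terms of a sample error and a $K$-functional. We give a short, self-contained proof that uses neither a formula for the minimizer nor a concentration theorem. The empirical minimizer is compared with its projection onto a sublevel set of the regularized risk. An exchange of two sample points and Markov's inequality then give an exponential tail. The sample error comes out of order $1/(\lambda m)$ instead of $1/(\lambda\sqrt m)$.

**Key–Words:** Coefficient regularization, classification, convex loss, stability, metric projection, $K$-functional, learning rates.

## 1 Introduction

This paper gives an elementary proof of the main theorem of Sheng and Xiang [8, Theorem 1.1], with a smaller right-hand side.

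Let $X$ be a compact metric space, $W=\{-1,1\}$, and $\rho$ a probability distribution on $Z=X\times W$ with marginal $\rho_X$. The misclassification error of a classifier $f:X\to W$ is $\Re(f)=P\{f(x)\ne w\}$. It is smallest for the Bayes rule $f_c=\mathrm{sgn}(f_\rho)$, where
$$f_\rho(x)=P(w=1|x)-P(w=-1|x),\qquad \mathrm{sgn}(0)=1.$$

**Definition 1** (see [8]). *A normalized loss is a convex function $V:\mathbb R\to[0,\infty)$ with $V'(0)<0$ whose smallest zero is $1$.*

Write $\mathcal E(f)=\int_Z V(wf(x))\,d\rho$, and let $f^*$ minimize $\mathcal E$ over the measurable functions. Fix $\lambda>0$, a measurable kernel $K$ with $k=\sup|K(x,y)|<\infty$, and a non-random set $\overline Y=\{y_1,\dots,y_m\}\subset X$. For $\alpha\in\mathbb R^m$ and $\zeta=(x,w)\in Z$ put
$$f_\alpha(x)=\sum_{j=1}^m\alpha_jK(x,y_j),\qquad \ell(\alpha,\zeta)=V(wf_\alpha(x)).$$
Let $z=(z_1,\dots,z_m)$ be drawn independently from $\rho$. The empirical and the expected regularized risks are
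$$F_z(\alpha)=\frac1m\sum_{i=1}^m\ell(\alpha,z_i)+\lambda m\|\alpha\|_2^2,\qquad F(\alpha)=\mathcal E(f_\alpha)+\lambda m\|\alpha\|_2^2 .$$
Both are continuous, coercive and strictly convex, so they have unique minimizers $\alpha_z$ and $\alpha^{(\rho)}$. The algorithm returns $f_z=f_{\alpha_z}$. Its error is expressed through
$$L=\operatorname*{ess\,sup}_{|t|\le k\sqrt{V(0)/\lambda}}|V'(t)|$$
and the $K$-functional
$$K_V^{(\overline Y)}(f^*,\lambda)=\inf_{\alpha\in\mathbb R^m}\big(\mathcal E(f_\alpha)-\mathcal E(f^*)+\lambda m\|\alpha\|_2^2\big)=F(\alpha^{(\rho)})-\mathcal E(f^*).$$

**Theorem 1.1.** *Let $V$ be a normalized loss for which $V''(0)\ge0$ exists. There is a constant $C_V$, depending only on $V$, such that for every $0<\delta<1$, with probability at least $1-\delta$,*
$$0\le\Re(\mathrm{sgn}(f_z))-\Re(f_c)\le C_V\Big[\frac{12\,k^2L^2\log\frac2\delta}{\lambda m}+K_V^{(\overline Y)}(f^*,\lambda)\Big]^{1/2}.\tag{1}$$

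Theorem 1.1 of [8] is this statement with $4(4\log\frac2\delta+\sqrt m)$ in place of $12$. That factor is at least $4(4\log2+1)>15$, so (1) implies it for all $m$, $\lambda$ and $\delta$. We do not assume that $V$ is differentiable everywhere. The theorems of [8] for the hinge loss and the least square loss are recovered in Corollaries 4.1 and 4.2.

## 2 The Sample Error

We measure the sample error by $D(z)=F(\alpha_z)-F(\alpha^{(\rho)})\ge0$. Since the penalty is nonnegative,
$$\mathcal E(f_z)-\mathcal E(f^*)\le D(z)+K_V^{(\overline Y)}(f^*,\lambda).\tag{2}$$
The approximation error is thus the $K$-functional itself, and only $D$ has to be estimated.

Two short routes to a sample error of order $1/(\lambda\sqrt m)$ are known. The first, taken in [8] and in [10, Section 6.4], represents the minimizer by derivatives or subgradients of $V$ and applies an exponential inequality in Hilbert space. The second, due to Bousquet and Elisseeff [2], is the simplest earlier one that we know. It has three ingredients: stability of the minimizer, an exchange of two sample points, and McDiarmid's inequality. The last rests in turn on a martingale decomposition, Hoeffding's lemma and an exponential moment bound.

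The order $\log(2/\delta)/(\lambda m)$ is also known, by longer arguments. Sridharan, Shalev-Shwartz and Srebro [9] obtained it for linear prediction from localized Rademacher complexities. For general strongly convex Lipschitz losses, Klochkov and Zhivotovskiy [4] obtained it up to a factor $\log m$, which Nguyen-Cung and Nguyen removed [6] (see also [5]). These last works rest on moment inequalities for sums of dependent variables.

We show that the first two ingredients of [2] suffice, and that they give the better order. Shalev-Shwartz, Shamir, Srebro and Sridharan [7] used them to bound the expected excess risk, comparing $\alpha_z$ with the fixed point $\alpha^{(\rho)}$. We compare $\alpha_z$ with the nearest point of a sublevel set of $F$ instead. The exchange then costs nothing as long as the minimizers lie in that set. This is the one step that we have not found in earlier work.

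**Theorem 2.1.** *Let $V$ be a normalized loss and $\varepsilon=k^2L^2/(\lambda m)$. For every $0<\delta<1$, with probability at least $1-\delta$,*
$$D(z)\le12\,\varepsilon\log\frac2\delta.\tag{3}$$

If $k=0$, then $\alpha_z=\alpha^{(\rho)}=0$ and there is nothing to prove. So let $k>0$, in which case $\varepsilon>0$.

Since $F_z(0)=F(0)=V(0)$, both minimizers lie in the ball
$$B=\{\alpha:\lambda m\|\alpha\|_2^2\le V(0)\}.$$
The Cauchy–Schwarz inequality gives $|f_\alpha(x)|\le k\sqrt m\,\|\alpha\|_2$, which is at most $k\sqrt{V(0)/\lambda}$ on $B$. Hence, with $M=kL\sqrt m$,
$$|\ell(\alpha,\zeta)-\ell(\beta,\zeta)|\le M\|\alpha-\beta\|_2,\qquad\alpha,\beta\in B,\ \zeta\in Z.\tag{4}$$

The first of our two lemmas is the classical stability estimate of [2, 7]. We include its proof.

**Lemma 2.1.** *If $z$ and $z'$ differ in at most one entry, then $M\|\alpha_z-\alpha_{z'}\|_2\le\varepsilon$.*

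**Proof.** Let $d=\|\alpha_z-\alpha_{z'}\|_2$. For $0<s<1$, the convexity of $V$ gives
$$F_z(\alpha_z)\le F_z\big((1-s)\alpha_z+s\alpha_{z'}\big)\le(1-s)F_z(\alpha_z)+sF_z(\alpha_{z'})-s(1-s)\lambda md^2.$$
Rearranging, dividing by $s$ and letting $s\to0$, we get $\lambda md^2\le F_z(\alpha_{z'})-F_z(\alpha_z)$. Add the same inequality with $z$ and $z'$ interchanged. The penalties and the common sample points cancel, and (4) leaves $2\lambda md^2\le 2Md/m$. Thus $Md\le M^2/(\lambda m^2)=\varepsilon$. ∎

**Lemma 2.2.** *For every $t\ge0$,*
$$E\,(D-t)_+\le4\varepsilon\,P\{D>t\}.\tag{5}$$

**Proof.** The set
$$A=\{\alpha\in B:F(\alpha)\le F(\alpha^{(\rho)})+t\}$$
is nonempty, closed, convex and non-random, and $\alpha_z\notin A$ exactly when $D(z)>t$. Let $\pi\alpha$ be the point of $A$ nearest to $\alpha$. The map $\pi$ is $1$-Lipschitz: adding the optimality conditions $(\alpha-\pi\alpha,\pi\beta-\pi\alpha)_2\le0$ and $(\beta-\pi\beta,\pi\alpha-\pi\beta)_2\le0$ gives $\|\pi\alpha-\pi\beta\|_2^2\le(\alpha-\beta,\pi\alpha-\pi\beta)_2$. By (4), the function
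$$h(\alpha,\zeta)=\ell(\alpha,\zeta)-\ell(\pi\alpha,\zeta)$$
is therefore $2M$-Lipschitz in $\alpha\in B$. It vanishes for $\alpha\in A$.

We have
$$(D(z)-t)_+\le F(\alpha_z)-F(\pi\alpha_z),\qquad 0\le F_z(\pi\alpha_z)-F_z(\alpha_z).$$
The first inequality reads $0\le0$ if $\alpha_z\in A$, and follows from $\pi\alpha_z\in A$ otherwise. The second holds because $\alpha_z$ minimizes $F_z$. In their sum the penalties cancel:
$$(D(z)-t)_+\le\int_Zh(\alpha_z,\zeta)\,d\rho(\zeta)-\frac1m\sum_{i=1}^mh(\alpha_z,z_i).\tag{6}$$

Draw one more independent point $z_0$ from $\rho$, and let $z^i$ be $z$ with $z_i$ replaced by $z_0$. Exchanging $z_0$ and $z_i$ shows that $E\,h(\alpha_z,z_i)=E\,h(\alpha_{z^i},z_0)$. Taking expectations in (6), we obtain
$$E\,(D-t)_+\le\frac1m\sum_{i=1}^mE\big[h(\alpha_z,z_0)-h(\alpha_{z^i},z_0)\big].$$
Each bracket is at most $2\varepsilon$ by Lemma 2.1. It is zero unless $\alpha_z\notin A$ or $\alpha_{z^i}\notin A$, an event of probability at most $2P\{D>t\}$. This proves (5). ∎

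It remains to iterate. A similar iteration over levels is familiar from the derivation of exponential tails from a Poincaré inequality (see [3] and [1, Section 3.6]).

**Proof of Theorem 2.1.** By Markov's inequality and (5),
$$P\{D>t+8\varepsilon\}\le\frac{E\,(D-t)_+}{8\varepsilon}\le\frac12P\{D>t\}.$$
Hence $P\{D>8j\varepsilon\}\le2^{-j}$ for $j=0,1,2,\dots$. Take $j=\lceil\log_2\frac1\delta\rceil$. Then $2^{-j}\le\delta$ and $8j\le8\log_2\frac2\delta\le12\log\frac2\delta$. ∎

## 3 The Misclassification Error

The passage from $\mathcal E$ to $\Re$ is a standard comparison inequality, which goes back to Zhang [11] and is quoted as (10) in [8]. We prove it to keep the paper self-contained.

**Theorem 3.1.** *Let $V$ be as in Theorem 1.1. There is a constant $C_V$, depending only on $V$, such that every bounded measurable $f$ satisfies*
$$0\le\Re(\mathrm{sgn}(f))-\Re(f_c)\le C_V\sqrt{\mathcal E(f)-\mathcal E(f^*)}.\tag{7}$$

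**Proof.** Put $a=-V'(0)>0$. Since $V''(0)$ exists, the quotient $(V(t)-V(0)+at)/t^2$ is bounded on $0<|t|\le1$. Choose an upper bound $b\ge a/2$ for it. By convexity, $V(t)\ge V(0)-at$ for all $t$. So the conditional risk $Q_x(t)=\int_WV(wt)\,d\rho(w|x)$ satisfies
$$Q_x(t)\ge V(0)-atf_\rho(x)\quad(t\in\mathbb R),\qquad Q_x(t)\le V(0)-atf_\rho(x)+bt^2\quad(|t|\le1).$$

Let $S=\{x:\mathrm{sgn}(f)(x)\ne f_c(x)\}$. Disagreeing with $f_c$ at $x$ raises the conditional error probability by $|f_\rho(x)|$, so
$$\Re(\mathrm{sgn}(f))-\Re(f_c)=\int_S|f_\rho|\,d\rho_X.\tag{8}$$
On $S$ we have $ff_\rho\le0$, and hence $Q_x(f(x))\ge V(0)$. Define $g=af_\rho/(2b)$ on $S$ and $g=f$ elsewhere. On $S$ we have $|g|\le1$, and hence $Q_x(g(x))\le V(0)-a^2f_\rho(x)^2/(4b)$. Therefore
$$\mathcal E(f)-\mathcal E(f^*)\ge\mathcal E(f)-\mathcal E(g)\ge\frac{a^2}{4b}\int_Sf_\rho^2\,d\rho_X\ge\frac{a^2}{4b}\Big(\int_S|f_\rho|\,d\rho_X\Big)^2.$$
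By (8), this is (7) with $C_V=2\sqrt b/a$. ∎

## 4 Proof of the Results

**Proof of Theorem 1.1.** Apply (7) to $f=f_z$, and bound the right-hand side by (2) and (3). ∎

The two special losses treated in [8] need only a few more lines.

**Corollary 4.1.** *For the hinge loss $V_h(t)=(1-t)_+$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$\Re(\mathrm{sgn}(f_z))-\Re(f_c)\le\frac{12k^2\log\frac2\delta}{\lambda m}+K_{V_h}^{(\overline Y)}(f_c,\lambda).$$
*This implies Theorem 1.3 of [8].*

**Proof.** Since $V_h(t)+V_h(-t)\ge2$, we have $Q_x(t)\ge1-|f_\rho(x)|=Q_x(f_c(x))$, so we may take $f^*=f_c$. In the proof of Theorem 3.1, choose $g=f_c$ on $S$ instead. This gives $\mathcal E(f)-\mathcal E(f_c)\ge\int_S|f_\rho|\,d\rho_X$. Now use (8), (2) and (3), with $L\le1$. ∎

**Corollary 4.2.** *For the least square loss $V_{ls}(t)=(1-t)^2$, put*
$$K^*=\inf_{\alpha\in\mathbb R^m}\big(\|f_\rho-f_\alpha\|_{2,\rho_X}^2+\lambda m\|\alpha\|_2^2\big).$$
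*For $0<\delta<1$, with probability at least $1-\delta$,*
$$\Re(\mathrm{sgn}(f_z))-\Re(f_c)\le\frac{14k^2\sqrt{\log\frac2\delta}}{\lambda\sqrt m}+\sqrt{2K^*}.$$
*This implies Theorem 1.2 of [8] with $C=3$.*

**Proof.** Here $Q_x(t)=(t-f_\rho(x))^2+1-f_\rho(x)^2$, so $f^*=f_\rho$ and the $K$-functional equals $K^*$. Taking $a=2$ and $b=1$ gives $C_V=1$.

If $k^2\ge\lambda$, then $L=2(1+k/\sqrt\lambda)\le4k/\sqrt\lambda$, and the bound follows from (1) because $\sqrt{192}<14$.

If $k^2<\lambda$, then $\|f_\alpha\|_{2,\rho_X}^2\le\lambda m\|\alpha\|_2^2$ for every $\alpha$, so $\|f_\rho\|_{2,\rho_X}^2\le2K^*$. The bound then follows from (8).

The value $C=3$ comes from $14\sqrt{\log(2/\delta)}\le18\log(2/\delta)$. ∎
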